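# Conditional Hardness of Approximating the Shannon Capacity of a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study graph parameters nested between the stability number $\alpha(G)$ and the Haemers rank bound over $\mathbb F_3$. Examples are the Shannon capacity $\Theta(G)$ and the index coding rate. Assuming the planted clique hypothesis and the quasi-abelian syndrome decoding hypothesis, we show that no such parameter can be approximated in polynomial time within a factor $n^{1/2-\epsilon}$. The main step uses only the decoding hypothesis: it produces graphs that are indistinguishable from $G(n,1/2)$ and have Haemers bound at most $n^{\epsilon}$. We also prove a worst-case result for parameters that are monotone under taking induced subgraphs. Under the exponential time hypothesis alone, no polynomial time computable monotone parameter is within a constant factor of $\Theta$.

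**Key words.** Shannon capacity, Haemers bound, sandwich theorem, hardness of approximation

**AMS subject classifications.** 05C69, 68Q17, 94A24

## 1. Introduction

The Shannon capacity of a graph $G$ is $\Theta(G):=\sup_k\alpha(G^{\boxtimes k})^{1/k}$, where $\boxtimes$ is the strong product [23]. It lies in the chain
$$\alpha(G)\le\Theta(G)\le\vartheta(G)\le\chi^*(\overline G)\le\chi(\overline G).$$
Here $\chi^*$ is the fractional chromatic number and $\vartheta$ is the polynomial time computable theta number of Lovász [20]. Using their operator $\Psi$, Gvozdenović and Laurent [13, Corollary 2.4] showed that the last interval of this chain contains no polynomial time computable parameter unless P=NP. We ask the corresponding question at the other end: how close to $\Theta$ can an efficiently computable parameter come?

Both $\alpha$ and $\chi$ are hard to approximate [15, 11], but these results do not carry over to $\Theta$. A reduction must bound the stability numbers of all powers of its negative instances, and Alon and Lubetzky [1] showed that a fixed number of powers does not determine $\Theta$ even approximately. Clique covers cannot supply the bound, since $\vartheta$ would then tell the positive and negative instances apart.

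The classical bound that can lie far below $\vartheta$ is the rank bound $\mathcal H$ of Haemers [14]; see [16] for large separations. It is NP-hard to compute [21], and over a finite field it is NP-hard to approximate within any constant factor [9]. Those reductions separate a small clique cover number from a large rank, so they too give no information about $\Theta$. We know of no published result that excludes a constant factor approximation of $\Theta$.

Our main result, Theorem 3.2, rests on two average-case hypotheses from the literature: planted clique and quasi-abelian syndrome decoding. Under them, no polynomial time algorithm distinguishes graphs with
$$\alpha(G)\ge n^{1/2-\epsilon}\qquad\text{from graphs with}\qquad \mathcal H(G;\mathbb F_3)\le n^{\epsilon}.$$
Thus $\Theta$ is hard to approximate within a polynomial factor under these hypotheses. The proof turns a decoding instance into a graph that looks random but has a small Haemers bound. A truly random graph has Haemers bound of order $n/\log n$ [12].

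Our second result, Theorem 4.1, assumes only the exponential time hypothesis, but it is restricted to monotone parameters. These include $\vartheta$ and every fixed order of the Lasserre hierarchy. Each polynomial time computable monotone upper bound on $\alpha$ is at least $\Theta^{1+\epsilon}$, for some $\epsilon>0$, on graphs where the bound is arbitrarily large. We do not prove that approximating $\Theta$ is NP-hard.

Several ingredients come from earlier work. Pairing a planted subgraph hypothesis with a decoding hypothesis follows Applebaum, Barak and Wigderson [2]. Bouillaguet et al. [6] observed that a quasi-abelian syndrome reveals random evaluations of the error. In Section 4, the triangular matrices and the antichain come from the theory of Sperner capacity (cf. [8]). The use of all functions on the set of assignments as an index set adapts Potechin's amortized branching programs [22].

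**Contents of the paper.** Section 2 recalls the rank bounds and states the hypotheses. Section 3 constructs the pseudorandom graphs and proves the main result. Section 4 treats monotone parameters.

**Notation.** A graph $G$ has $n$ nodes and complement $\overline G$, and $[m]:=\{1,\dots,m\}$. A parameter $\beta$ is *tractable* if it can be computed in polynomial time up to a bounded additive error. It is *monotone* if $\beta(G')\le\beta(G)$ for every induced subgraph $G'$ of $G$. Parameters have value $0$ on the graph with no nodes. An algorithm *approximates $\beta$ within a factor $\rho$* if its output lies in $[\beta(G),\rho\beta(G)]$. Randomized algorithms must succeed with probability at least $2/3$.

## 2. Rank Bounds and Hypotheses

### 2.1. The Haemers bounds

A *$(D,d)$-representation* of $G$ over a field $\mathbb F$ assigns matrices $A_v\in\mathbb F^{d\times D}$ and $B_v\in\mathbb F^{D\times d}$ to the nodes, so that
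$$A_vB_v=\mathbf I,\qquad A_uB_v=0\quad\text{for distinct nonadjacent }u,v.$$
The Haemers bound $\mathcal H(G;\mathbb F)$ is the least $D$ possible with $d=1$. Equivalently, it is the least rank of a matrix with unit diagonal that vanishes on all pairs of distinct nonadjacent nodes. The fractional Haemers bound $\mathcal H_f(G;\mathbb F)$ is the infimum of $D/d$ (see [7]). We have
$$\alpha(G)\le\Theta(G)\le\mathcal H_f(G;\mathbb F)\le\mathcal H(G;\mathbb F).\tag{2.1}$$
Indeed, a stable set $S$ gives a factorization of the identity matrix of order $|S|d$ through $\mathbb F^D$, and Kronecker products give a $(D^k,d^k)$-representation of $G^{\boxtimes k}$.

Nodewise Kronecker products of representations of $G$ and $\overline G$ represent the edgeless graph. Hence
$$\mathcal H_f(G;\mathbb F)\,\mathcal H_f(\overline G;\mathbb F)\ge n.\tag{2.2}$$
For finite $\mathbb F$, the index coding rate (or broadcast rate) of $G$ also lies between $\alpha(G)$ and $\mathcal H(G;\mathbb F)$; see [4].

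### 2.2. The hypotheses

Two sequences of distributions are *indistinguishable* if the acceptance probabilities of every randomized polynomial time algorithm on them differ by $o(1)$. We state the planted clique hypothesis (see [18, 3]) in complementary form.

**Hypothesis PC.** For each $\epsilon\in(0,1/2)$, the random graph $G(n,1/2)$ is indistinguishable from the graph obtained from it by deleting all edges inside a uniformly random set of $\lceil n^{1/2-\epsilon}\rceil$ nodes.

Next, let
$$R_k:=\mathbb F_3[x_1,\dots,x_{2k}]/(x_1^2-1,\dots,x_{2k}^2-1).$$
An element of $R_k$ is given by its $4^k$ coefficients, so polynomial time means time $2^{O(k)}$. Its *weight* is the number of nonzero coefficients.

**Hypothesis QA.** For each $\epsilon>0$ there are weights $w=w(k)$ with $1\le w\le 2^{\epsilon k}$ such that $(a,\,ae'+e)$ is indistinguishable from $(a,b)$. Here $a,b$ are uniform in $R_k$, the elements $e,e'$ are uniform of weight $w$, and all four are independent.

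This is an asymptotic form of the decisional quasi-abelian syndrome decoding assumption of Bombar, Couteau, Couvreur and Ducros [5], for the group $\mathbb Z_2^{2k}$ and the field $\mathbb F_3$. Some concrete parameter sets, in which $w$ is comparable to $k$, were broken in [6]. Hypothesis QA allows $w$ to be exponential in $k$, and we know of no polynomial time attack in that range.

**Hypothesis ETH.** For some $\delta>0$, 3-SAT with $s$ variables cannot be solved in time $O(2^{\delta s})$.

By [17], ETH implies the same statement, with another $\delta>0$, for 3-colorability of graphs with $s$ nodes.

## 3. Pseudorandom Graphs with a Small Haemers Bound

### 3.1. The reduction and its consequences

The following statement is unconditional.

**Theorem 3.1.** *There is a randomized polynomial time algorithm that maps a pair $(a,b)\in R_k^2$, $k\ge10$, to a graph $G(a,b)$ on $n=2^{k-10}$ nodes, with the following properties.*

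*(a) If $(a,b)$ is uniform, then $G(a,b)$ is within total variation distance $2^{-\Omega(n)}$ of $G(n,1/2)$.*

*(b) If $b=ae'+e$, where $e$ has weight $w\ge1$, then always $\mathcal H(G(a,b);\mathbb F_3)\le w^6$.*

The proof is in Section 3.2. We first draw the consequences.

Assume QA and fix $\epsilon>0$. Apply QA with $\epsilon/7$, so that $w^6\le n^\epsilon$ for large $n$. For $n$ a power of two, let $\mathcal D_{n,\epsilon}$ be the distribution of $G(a,ae'+e)$. A randomized polynomial time map preserves indistinguishability. Hence:

- $\mathcal D_{n,\epsilon}$ is indistinguishable from $G(n,1/2)$;
- for large $n$, every graph in its support satisfies $\mathcal H(G;\mathbb F_3)\le n^\epsilon$.

**Theorem 3.2.** *Assume PC and QA, and let $0<\epsilon<1/4$.*

*(a) No randomized polynomial time algorithm accepts all graphs with $\alpha(G)\ge n^{1/2-\epsilon}$ and rejects all graphs with $\mathcal H(G;\mathbb F_3)\le n^\epsilon$, for all large $n$.*

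*(b) No parameter $\beta$ with $\alpha(\cdot)\le\beta(\cdot)\le\mathcal H(\cdot\,;\mathbb F_3)$ can be approximated within a factor $n^{1/2-\epsilon}$ in randomized polynomial time. This applies to the Shannon capacity and to the index coding rate.*

*Proof.* (a) Suppose that such an algorithm exists, and reduce its error probability to $o(1)$ by repetition. It rejects $\mathcal D_{n,\epsilon}$ with probability $1-o(1)$. It therefore rejects $G(n,1/2)$ with probability $1-o(1)$, as $n$ runs through the powers of two. But it accepts the planted distribution with probability $1-o(1)$, contradicting PC.

(b) If $\mathcal H(G;\mathbb F_3)\le n^{\epsilon/3}$, an approximation algorithm returns at most $n^{1/2-2\epsilon/3}$. If $\alpha(G)\ge n^{1/2-\epsilon/3}$, it returns at least $n^{1/2-\epsilon/3}$. This contradicts (a) for $\epsilon/3$. ∎

**Corollary 3.3.** *Assume QA and let $0<\epsilon<1$.*

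*(a) The bound $\mathcal H_f(\cdot\,;\mathbb F_3)$ cannot be approximated within a factor $n^{1-\epsilon}$ in randomized polynomial time.*

*(b) Let $\gamma$ be tractable, with $\gamma(G)\ge n/\mathcal H(G;\mathbb F_3)$ for all nonempty $G$. Then $\gamma(G(n,1/2))\ge n^{1-\epsilon}$ with probability $1-o(1)$, as $n$ runs through the powers of two.*

*Proof.* Draw $G$ from $\mathcal D_{n,\epsilon/3}$, with $n$ large.

(a) Both $G$ and $\overline G$ are indistinguishable from $G(n,1/2)$. An approximation algorithm would return at most $n^{1-2\epsilon/3}$ on $G$. By (2.2), it would return at least $n^{1-\epsilon/3}$ on $\overline G$, and so it would distinguish them.

(b) The computed value of $\gamma(G)$ is always at least $n^{1-\epsilon/2}$. The same must therefore hold for $G(n,1/2)$ with probability $1-o(1)$. ∎

Part (b) concerns lower bounds for the chromatic number. The interval from $n/\mathcal H$ to $\chi$ contains $n/\Theta$, as well as the interval from $\chi^*$ to $\chi$ treated in [13]. Under QA, any tractable member of it would certify $\chi\ge n^{1-\epsilon}$ for random graphs. The known efficient certificates reach only order $\sqrt n$ (see [19]).

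### 3.2. Construction of the graphs

Put $Y:=\{1,-1\}^k\subseteq\mathbb F_3^k$. Each $f\in R_k$ defines a $Y\times Y$ matrix of values $f(\xi,\eta)$, where $\xi$ is substituted for the first $k$ variables and $\eta$ for the last $k$.

**Lemma 3.4.** *This map is a ring isomorphism from $R_k$ onto $\mathbb F_3^{Y\times Y}$ with the entrywise product. The rank of the matrix of $f$ is at most the weight of $f$.*

*Proof.* Evaluation is a ring homomorphism. The indicator of a point $y\in\{1,-1\}^{2k}$ is the image of $\prod_i(1+y_ix_i)/2$. So the map is onto, and both spaces have dimension $4^k$. A monomial is a function of $\xi$ times a function of $\eta$, so its matrix has rank one. ∎

*Proof of Theorem 3.1.* As $|Y|=1024n$, we can fix $341n$ pairwise disjoint triples $u=(u_1,u_2,u_3)$ of distinct points of $Y$. Call $u$ *good* if
$$a(u_j,u_j)=0\quad\text{and}\quad b(u_j,u_j)\ne0\qquad(j=1,2,3).$$
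If there are fewer than $n$ good triples, output the complete graph $K_n$. Otherwise take the first $n$ good triples as nodes.

Call two distinct nodes $u,v$ *separated* if $a$ and $b$ have a common zero among the six points
$$(u_j,v_j),\ (v_j,u_j)\qquad(j=1,2,3).$$
Let $p:=1-(8/9)^6$, and note that $p>1/2$. Make each separated pair nonadjacent with probability $1/(2p)$, independently, and make all remaining pairs adjacent. These choices can be simulated by fair coins with exponentially small total error.

(a) By Lemma 3.4, all values of $a$ and $b$ are independent and uniform. The number of good triples is binomial with mean $341n(2/9)^3>3n$. It is therefore at least $n$ with probability $1-2^{-\Omega(n)}$.

Condition on the values at the diagonal points, which determine the nodes. Different pairs of nodes use disjoint sets of off-diagonal points. Thus pairs are separated independently with probability $p$, and are nonadjacent independently with probability $1/2$.

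(b) The complete graph has Haemers bound $1$, so assume that there are $n$ good triples. Define
$$M_{uv}:=\prod_{j=1}^3e(u_j,v_j)\,e(v_j,u_j).$$
Since $b=ae'+e$, the functions $b$ and $e$ agree wherever $a$ vanishes. For a good triple $u$, the entry $M_{uu}$ is thus a nonzero square in $\mathbb F_3$, so it equals $1$. Distinct nonadjacent nodes $u,v$ are separated, so one factor of $M_{uv}$ vanishes.

Finally, $M$ is an entrywise product of six matrices, each of rank at most $w$ by Lemma 3.4. An entrywise product is a submatrix of the Kronecker product. Hence $\operatorname{rank}M\le w^6$. ∎

## 4. Monotone Parameters

We now replace PC and QA by a worst-case hypothesis.

**Theorem 4.1.** *Assume ETH. Let $\beta$ be a tractable monotone parameter with $\beta(\cdot)\ge\alpha(\cdot)$. Then there are $\epsilon>0$ and a sequence of graphs $G_k$ with $\beta(G_k)\to\infty$ such that, for every field $\mathbb F$,*
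$$\beta(G_k)\ge\mathcal H_f(G_k;\mathbb F)^{1+\epsilon}\ge\Theta(G_k)^{1+\epsilon}.$$

In particular, under ETH no tractable monotone $\beta$ satisfies $\Theta/C\le\beta\le C\Theta$ for a constant $C$. To see this, apply the theorem to $\lceil C\rceil\beta$. The proof gives no bound on the number of nodes of $G_k$.

### 4.1. Layered graphs

A *layered graph* $\Gamma$ is a graph whose nodes are partitioned into layers $V_1,\dots,V_m$, possibly empty. A *transversal* is a clique with one node in each layer.

A *triangular representation of ratio $D/d$* assigns matrices $A_x\in\mathbb F^{d\times D}$ and $B_x\in\mathbb F^{D\times d}$ to the nodes, so that $A_xB_x=\mathbf I$ and
$$A_xB_y=0\quad\text{whenever } xy\in E(\Gamma),\ x\in V_i,\ y\in V_j,\ i<j.$$
Edges of $\Gamma$ thus play the role of nonedges in Section 2.1, and only one of the two products has to vanish.

Fix a largest set $U\subseteq[m]^k$ of sequences with a common sum. Then $|U|\ge m^k/(mk)$. For layered graphs $\Gamma_1,\dots,\Gamma_k$ with $m$ layers each, define an ordinary graph $\Pi(\Gamma_1,\dots,\Gamma_k)$ as follows.

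- Its nodes are the tuples $(x_1,\dots,x_k)$, $x_i\in V(\Gamma_i)$, whose sequence of layers lies in $U$.
- Distinct nodes $x,y$ are nonadjacent exactly when their layer sequences differ and $x_iy_i\in E(\Gamma_i)$ at every position $i$ where the layers differ.

**Lemma 4.2.** *(a) If each $\Gamma_i$ has a transversal, then $\alpha(\Pi(\Gamma_1,\dots,\Gamma_k))\ge|U|$.*

*(b) If each $\Gamma_i$ has a triangular representation of ratio $\rho$ over $\mathbb F$, then $\mathcal H_f(\Pi(\Gamma_1,\dots,\Gamma_k);\mathbb F)\le\rho^k$.*

*Proof.* (a) The transversals give one node for each member of $U$, and these nodes form a stable set.

(b) Put $A_x:=\bigotimes_iA_{x_i}$ and $B_x:=\bigotimes_iB_{x_i}$. Let $x,y$ be distinct and nonadjacent. Their layer sequences are different and have the same sum. So for some $i$ the layer of $x_i$ precedes that of $y_i$, and the $i$th factor of $A_xB_y$ is zero. ∎

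### 4.2. Triangular representations for unsolvable systems

Fix $K\ge2$, and let $\mathcal P$ be the set of pairs in $[K]$. A *$K$-system* $\mathcal I$ consists of an integer $N$ and a constraint $C_{ij}\subseteq\mathbb Z_N^2$ for each pair $i<j$. A *solution* is a vector $w\in\mathbb Z_N^K$ with $(w_i,w_j)\in C_{ij}$ for all pairs.

**Proposition 4.3.** *For each fixed $K$ there is an integer $m\ge3$ with the following property. From a $K$-system $\mathcal I$ one can construct, in time $O(N^7)$, a layered graph $\Gamma(\mathcal I)$ with $m$ layers of at most $N^3$ nodes each, such that:*

*(a) if $\mathcal I$ is solvable, then $\Gamma(\mathcal I)$ has a transversal;*

*(b) if $\mathcal I$ is unsolvable, then $\Gamma(\mathcal I)$ has a triangular representation of ratio $m-1$ over every field.*

The proof uses a standard device from catalytic computation (cf. [10]).

**Lemma 4.4.** *Let $\Omega:=\mathbb F_2^{\mathcal P}\times\mathbb F_2$. There are pairs $e(1),\dots,e(L)\in\mathcal P$ and permutations $\pi_l^a$ of $\Omega$, for $l\in[L]$ and $a\in\mathbb F_2^{\mathcal P}$, with two properties. The permutation $\pi_l^a$ depends only on $a_{e(l)}$. The product $\pi_L^a\cdots\pi_1^a$ maps $(c,s)$ to $(c,\,s+\prod_ea_e)$.*

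*Proof.* For each $S\subseteq\mathcal P$ in turn, perform the following operations. Add $a_e$ to $c_e$ for each $e\in S$, one at a time. Add $\prod_ec_e$ to $s$. Then add $a_e$ to $c_e$ again for each $e\in S$.

Each operation is a permutation that reads at most one bit of $a$; if it reads none, choose $e(l)$ arbitrarily. At the end $c$ is restored, and $s$ has increased by
$$\sum_{S\subseteq\mathcal P}\ \prod_{e\in S}(c_e+a_e)\prod_{e\notin S}c_e=\prod_e(2c_e+a_e)=\prod_ea_e.\qquad∎$$

*Proof of Proposition 4.3.* We first derive a list of matrix identities for an unsolvable system. The graph will depend only on which variables occur in each identity.

*The matrices.* Let $\mathcal I$ be unsolvable and put $X:=\mathbb Z_N^K$. For $x\in X$, let $a(x)\in\mathbb F_2^{\mathcal P}$ be the indicator of the constraints that $x$ satisfies. Then $\prod_ea_e(x)=0$ for all $x$.

Put $2d:=|\Omega|^{|X|}$, and identify the unit vectors of $\mathbb F^{2d}$ with the maps $\sigma:X\to\Omega$. For $w\in X$ write $w^t:=(w_1,\dots,w_t,0,\dots,0)$. Define permutation matrices $T_t$ ($t\in[K]$) and $M_{t,l}$ ($0\le t\le K$, $l\in[L]$) by
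$$(T_t\sigma)(x):=\sigma(x+w^t-w^{t-1}),\qquad (M_{t,l}\sigma)(x):=\pi_l^{a(x+w^t)}(\sigma(x)).$$
The matrix $T_t$ depends only on $w_t$. The matrix $M_{t,l}$ depends only on the two variables indexed by $e(l)$, and $M_{0,l}$ is constant. The definitions and Lemma 4.4 give, for every $w$,
$$T_tM_{t-1,l}=M_{t,l}T_t,\qquad M_{0,L}\cdots M_{0,1}=\mathbf I.\tag{4.1}$$

Let $\Omega_0:=\{(c,s)\in\Omega: s=0\}$ and $\Omega_l:=\pi_l^{\mathbf 1}(\Omega_{l-1})$, where $\mathbf 1$ is the all-ones vector. By Lemma 4.4, $\Omega_L=\Omega\setminus\Omega_0$. Let $P_l$ be the coordinate projection onto the maps with $\sigma(0)\notin\Omega_l$. Let $J$ be the $2d\times d$ matrix whose columns are the unit vectors with $\sigma(0)\in\Omega_0$. Then
$$P_0J=0,\qquad J^TP_LJ=\mathbf I.\tag{4.2}$$
If $w$ satisfies the constraint $e(l)$, then $(M_{K,l}\sigma)(0)=\pi_l^{\mathbf 1}(\sigma(0))$. In that case
$$P_lM_{K,l}=M_{K,l}P_{l-1}.\tag{4.3}$$

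*The linear forms.* Introduce vector unknowns $\zeta\in\mathbb F^d$ and $z_{t,l}\in\mathbb F^{2d}$, for $0\le t\le K$ and $0\le l\le L$. Order them with $\zeta$ first, then by decreasing $t$, and then by increasing $l$. Consider the form $\zeta$ together with
$$\begin{aligned}
h_{K,0}&:=z_{K,0}-J\zeta, & h_{t,l}&:=z_{t,l}-M_{t,l}z_{t,l-1}\quad(l\ge1),\\
c_t&:=z_{t,L}-z_{t,0}, & v_{t,l}&:=z_{t-1,l}-T_t^{-1}z_{t,l}\quad(t\ge1),\\
b_l&:=P_lz_{K,l}.
\end{aligned}$$
Call the forms $h_{K,l}$ ($0\le l\le L$) and $v_{t,l}$ *basic*, and list them first. Each unknown has a *pivot*: a form in which its coefficient is $\mathbf I$ and no later unknown occurs. The pivots of $\zeta$, $z_{K,l}$ and $z_{t-1,l}$ are $\zeta$, $h_{K,l}$ and $v_{t,l}$, respectively. In particular, the basic forms correspond bijectively to the unknowns other than $\zeta$.

The remaining forms are *derived*. In the following order, each is a combination of earlier forms:
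$$\begin{aligned}
h_{t-1,l}&=v_{t,l}+T_t^{-1}h_{t,l}-M_{t-1,l}v_{t,l-1} &&(t=K,\dots,1;\ l\in[L]),\\
c_0&=\textstyle\sum_{l=1}^LM_{0,L}\cdots M_{0,l+1}\,h_{0,l},\\
c_t&=T_t(c_{t-1}-v_{t,L}+v_{t,0}) &&(t=1,\dots,K),\\
b_0&=P_0h_{K,0},\\
b_l&=P_lh_{K,l}+M_{K,l}b_{l-1} &&(l=1,\dots,L),\\
\zeta&=J^T(b_L-P_Lc_K-P_Lh_{K,0}).
\end{aligned}\tag{4.4}$$
The first two lines follow from (4.1), and the third is direct. The fourth and sixth follow from (4.2). These five lines hold for all $w$. The fifth line follows from (4.3) whenever $w$ satisfies the constraint $e(l)$.

*The scopes.* Assign a subset of $[K]$, its *scope*, to each unknown and each derived form:

- $z_{t,l}$ has scope $\{t\}\cup e(l+1)$, omitting $t$ if $t=0$ and $e(l+1)$ if $l=L$;
- $h_{t-1,l}$ has scope $\{t\}\cup e(l)$;
- $c_t$ has scope $\{t\}$ for $t\ge1$, and $b_l$ has scope $e(l)$ for $l\ge1$;
- all other scopes are empty.

Every scope has at most three elements. All coefficients of an unknown depend only on the variables in its scope. The multipliers in (4.4) for a derived form also depend only on its scope, and its identity holds whenever $w$ satisfies the constraints inside that scope.

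Split each unknown and each form of length $2d$ into two halves of length $d$, which inherit their scopes and pivots. There are now $p$ unknowns and $q$ forms, say, and exactly $p-1$ forms are basic. The numbers $p,q$ and all scopes depend only on $K$.

*The graph.* For an arbitrary $K$-system $\mathcal I$, let $\Gamma(\mathcal I)$ have one layer for each derived form, in order, followed by one layer for each unknown, in order. The number of layers is
$$m=q-(p-1)+p=q+1.$$
The nodes of a layer are the assignments to its scope that satisfy all constraints inside the scope. Nodes in different layers are adjacent if they agree on their common variables. The size and time bounds are clear. The restrictions of a solution form a transversal, which proves (a).

*The representation.* Let $\mathcal I$ be unsolvable, and let $Q(w)$ be the $q\times p$ block matrix of coefficients of the forms. For a derived form $f$, let $R_f(w)$ be the block row with $\mathbf I$ at $f$, the negated multipliers from (4.4) at earlier forms, and zero elsewhere. Thus $R_f(w)Q(w)=0$ whenever $w$ satisfies the constraints in the scope of $f$. Take $D:=qd$ and define:

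- for $x$ in the layer of a derived form $f$, let $A_x:=R_f(x)$ and let $B_x$ be the unit block column at $f$;
- for $x$ in the layer of an unknown $z$, let $A_x$ be the unit block row at the pivot of $z$, and let $B_x$ be the block column of $Q$ at $z$, evaluated at $x$.

These matrices are determined by $x$, and $A_xB_x=\mathbf I$.

Let $x,y$ be adjacent, with $x$ in an earlier layer. If both layers belong to forms, then $A_xB_y=0$ because $R_f$ vanishes at later forms. If both belong to unknowns, it follows from the definition of a pivot. In the remaining case, extend $x$ and $y$ to a common $w\in X$. Then $A_xB_y$ is a block of $R_f(w)Q(w)=0$. The ratio is $q=m-1$, which proves (b). ∎

### 4.3. Replacing one factor at a time

*Proof of Theorem 4.1.* Suppose that $\beta$ can be computed in time $O(n^c)$ with additive error at most $b$, where $b\ge1$. Put $c':=\max(7,3c)$.

Partition the nodes of an $s$-node graph into $K$ groups of equal size, adding isolated nodes if necessary. Its 3-colorability is then expressed by a $K$-system with $N=3^{\lceil s/K\rceil}$: a variable is a coloring of one group, and each constraint requires a proper coloring on the union of two groups. By ETH we can therefore fix $K$ such that solvability of $K$-systems cannot be decided in time $O(N^{c'})$. Let $m$ be as in Proposition 4.3, and regard the complete graph $K_m$ as a layered graph with one node per layer.

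Fix $k$. We claim that there are unsolvable systems $\mathcal I_1,\dots,\mathcal I_k$ for which the graphs
$$G^{(i)}:=\Pi\big(\Gamma(\mathcal I_1),\dots,\Gamma(\mathcal I_i),K_m,\dots,K_m\big)\qquad(0\le i\le k)$$
satisfy
$$\beta(G^{(i)})\ge\beta(G^{(i-1)})-3b\qquad(i\in[k]).\tag{4.5}$$

Suppose that $\mathcal I_1,\dots,\mathcal I_{i-1}$ have been chosen and that no choice of $\mathcal I_i$ works. For any $K$-system $\mathcal I$, let $G[\mathcal I]$ be the product obtained by placing $\Gamma(\mathcal I)$ in position $i$ of $G^{(i-1)}$. There are two cases.

- If $\mathcal I$ is unsolvable, then $\beta(G[\mathcal I])<\beta(G^{(i-1)})-3b$ by assumption.
- If $\mathcal I$ is solvable, a transversal of $\Gamma(\mathcal I)$ exhibits $G^{(i-1)}$ as an induced subgraph of $G[\mathcal I]$. By monotonicity, $\beta(G[\mathcal I])\ge\beta(G^{(i-1)})$.

All factors other than the $i$th are fixed finite graphs. So $G[\mathcal I]$ has $O(N^3)$ nodes and can be built in time $O(N^7)$. Compare the computed value of $\beta(G[\mathcal I])$ with a fixed rational strictly between $\beta(G^{(i-1)})-2b$ and $\beta(G^{(i-1)})-b$. This decides solvability in time $O(N^{c'})$, contrary to the choice of $K$. The claim follows.

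Put $G_k:=G^{(k)}$. Lemma 4.2, Proposition 4.3(b) and (4.5) give, for every field $\mathbb F$,
$$\beta(G_k)\ge\frac{m^k}{mk}-3bk,\qquad \mathcal H_f(G_k;\mathbb F)\le(m-1)^k.$$
Choose $\epsilon>0$ with $(m-1)^{1+\epsilon}<m$. Together with (2.1), these bounds give the required inequalities for all large $k$. Discarding the first terms of the sequence completes the proof. ∎

## References

[1] Alon, N., Lubetzky, E. 2006. The Shannon capacity of a graph and the independence numbers of its powers. *IEEE Transactions on Information Theory*, 52.

[2] Applebaum, B., Barak, B., Wigderson, A. 2010. Public-key cryptography from different assumptions. *Proceedings of STOC*.

[3] Barak, B., Hopkins, S., Kelner, J., Kothari, P., Moitra, A., Potechin, A. 2019. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM Journal on Computing*, 48.

[4] Blasiak, A., Kleinberg, R., Lubetzky, E. 2010. Index coding via linear programming. arXiv:1004.1379.

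[5] Bombar, M., Couteau, G., Couvreur, A., Ducros, C. 2023. Correlated pseudorandomness from the hardness of quasi-abelian decoding. *Proceedings of CRYPTO*.

[6] Bouillaguet, C., Delaplace, C., Hamdad, M., Vergnaud, D. 2025. Practical cryptanalysis of pseudorandom correlation generators based on quasi-abelian syndrome decoding. Cryptology ePrint Archive.

[7] Bukh, B., Cox, C. 2019. On a fractional version of Haemers' bound. *IEEE Transactions on Information Theory*, 65.

[8] Calderbank, A.R., Frankl, P., Graham, R.L., Li, W.-C.W., Shepp, L.A. 1993. The Sperner capacity of linear and nonlinear codes for the cyclic triangle. *Journal of Algebraic Combinatorics*, 2.

[9] Chawin, D., Haviv, I. 2023. Improved NP-hardness of approximation for orthogonality dimension and minrank. *SIAM Journal on Discrete Mathematics*, 37.

[10] Cook, J., Mertz, I. 2020. Catalytic approaches to the tree evaluation problem. *Proceedings of STOC*.

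[11] Feige, U., Kilian, J. 1998. Zero knowledge and the chromatic number. *Journal of Computer and System Sciences*, 57.

[12] Golovnev, A., Regev, O., Weinstein, O. 2018. The minrank of random graphs. *IEEE Transactions on Information Theory*, 64.

[13] Gvozdenović, N., Laurent, M. 2005. Approximating the chromatic number of a graph by semidefinite programming. Preprint, CWI.

[14] Haemers, W. 1979. On some problems of Lovász concerning the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25.

[15] Håstad, J. 1999. Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Mathematica*, 182.

[16] Haviv, I. 2018. On minrank and the Lovász theta function. arXiv:1802.03920.

[17] Impagliazzo, R., Paturi, R., Zane, F. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63.

[18] Jerrum, M. 1992. Large cliques elude the Metropolis process. *Random Structures and Algorithms*, 3.

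[19] Kothari, P.K., Manohar, P. 2021. A stress-free sum-of-squares lower bound for coloring. arXiv:2105.07517.

[20] Lovász, L. 1979. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25.

[21] Peeters, R. 1996. Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica*, 16.

[22] Potechin, A. 2017. A note on amortized branching program complexity. arXiv:1611.06632.

[23] Shannon, C.E. 1956. The zero error capacity of a noisy channel. *IRE Transactions on Information Theory*, 2.
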